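# An Elementary Proof of the Linearized Controllability Test for Semilinear Systems with Bounded Input Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolar and Schöberl showed that a semilinear system with bounded input operator can be steered from the origin to every nearby state if its linearization is exactly controllable. We prove this theorem by summing a geometrically convergent series of solutions of linear control problems. The proof consists of the linear open mapping theorem, the mean value inequality, and one induction. It needs no derivative of the controllability map, no right inverse, and no fixed-point or local surjectivity theorem. It applies to Banach state and input spaces and to every continuously Fréchet differentiable nonlinear term that vanishes at the origin together with its derivative. The two further conditions on the nonlinear term in the original theorem are not needed.

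## 1. Introduction

The controllability of a nonlinear partial differential equation can rarely be decided by computing its solutions. Near an equilibrium, one therefore tries to deduce it from the controllability of the linearized equation, as is customary for ordinary differential equations, see e.g. Coron (2007). Kolar and Schöberl (2020) justified this test for semilinear systems with a Hilbert state space and a bounded input operator. They show, with three applications of Gronwall's lemma, that the map from the input to the final state is Lipschitz continuous, differentiable, and continuously differentiable. Then they apply the local surjectivity theorem of Lyusternik (1934) and Graves (1950). Related results are due to Klamka (2002) for inputs with values in a cone, Zhang (2009, Corollary 3.1) for generators of groups, and Marbach (2026, Theorem 3.8) for abstract systems whose linear controllability map has a bounded linear right inverse.

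Two shorter methods are classical. The first chooses such a right inverse, uses it to build a map on trajectories, checks that this map preserves a small ball and is a contraction there, and applies Banach's fixed-point theorem, see e.g. Magnusson et al. (1985) or Rosier (1997). The second regards state and input as joint unknowns, checks that the equation is strictly differentiable with surjective derivative, and applies the local surjectivity theorem, see e.g. Fursikov and Imanuvilov (1996) or Fernández-Cara et al. (2026). Both methods start from a linear control problem with a source term and a small Lipschitz constant for the nonlinear term.

In this paper, we pass from these two facts directly to the required input. We reach the target with the linear system, and then repeatedly compensate the neglected nonlinear term by corrections that vanish at the final time. The corrections need not depend linearly, or even continuously, on the data, so no right inverse is constructed. A single estimate keeps the trajectories small, proves convergence, and bounds the input. This gives the theorem of Kolar and Schöberl in Banach spaces, for a bounded input operator and a continuously differentiable nonlinear term $f$ with $f(0)=0$ and $Df(0)=0$.

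The idea of summing corrections is not new. It comes from Banach's proof of the open mapping theorem and from Lyusternik and Graves. Our simplification of the two classical methods consists in omitting steps, and does not rest on a new principle. Remark 7 makes the comparison precise.

## 2. Preliminaries

We write $Df$ for the Fréchet derivative of a map $f$. The proof uses two textbook results. For the first, see e.g. Rudin (1987, Theorem 5.9).

**Theorem 1.** (Open Mapping Theorem) *Let $L:E\to X$ be a surjective bounded linear operator between Banach spaces. Then there is a constant $k>0$ such that every $z\in X$ can be written as $z=Lv$ with $\|v\|_E\le k\|z\|_X$.*

For the second, see e.g. Dieudonné (1960, Section 8.5).

**Lemma 2.** (Mean Value Inequality) *Let $X$ be a Banach space and let $f:X\to X$ be Fréchet differentiable, with $\|Df\|\le\varepsilon$ on a convex set. Then $\|f(a)-f(b)\|_X\le\varepsilon\|a-b\|_X$ for all $a,b$ in this set.*

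## 3. Semilinear Systems

Let $X$ and $U$ be Banach spaces, and fix $\tau>0$. We study the system

$$
\dot x(t)=Ax(t)+f(x(t))+Bu(t),\qquad x(0)=0. \tag{1}
$$

Here $A$ generates a strongly continuous semigroup $T(t)$ on $X$, and $B:U\to X$ is linear and bounded. The map $f:X\to X$ is continuously Fréchet differentiable, with $f(0)=0$ and $Df(0)=0$. The linearization at the origin is

$$
\dot\xi(t)=A\xi(t)+Bv(t),\qquad \xi(0)=0. \tag{2}
$$

Inputs belong to $L_2=L_2([0,\tau];U)$, and trajectories to $Z=C([0,\tau];X)$ with the maximum norm $\|\cdot\|_\infty$. Both spaces are complete. The maps $f$ and $B$ act on functions of time pointwise. For an integrable function $h:[0,\tau]\to X$, we set

$$
(Vh)(t)=\int_0^t T(t-s)h(s)\,ds .
$$

This is a continuous function of $t$, see e.g. Pazy (1983, Section 4.2). With $M=\sup_{t\in[0,\tau]}\|T(t)\|$ and $m=M\max\{\tau,\sqrt\tau\,\|B\|\}$, the Cauchy–Schwarz inequality gives

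$$
\|V(g+Bu)\|_\infty\le m\left(\|g\|_\infty+\|u\|_{L_2}\right),\qquad g\in Z,\ u\in L_2. \tag{3}
$$

The system (2) is *exactly controllable* on $[0,\tau]$ if the bounded linear operator

$$
L:L_2\to X,\qquad Lv=(VBv)(\tau)
$$

is surjective. A *mild solution* of (1) is a function $x\in Z$ with

$$
x=V(f(x)+Bu). \tag{4}
$$

To define the controllability map of (1), Kolar and Schöberl make the following standing assumption.

**(S)** For each $u$ in an open neighborhood $\mathcal U\subset L_2$ of zero, equation (4) has exactly one solution $x\in Z$.

The controllability map is then $S_\tau(u)=x(\tau)$. The system (1) is *locally exactly controllable* on $[0,\tau]$ if $S_\tau(\mathcal U)$ contains a neighborhood of the origin.

We construct the input and the trajectory together, so the next theorem does not require (S).

**Theorem 3.** *Suppose that the system (1) satisfies the following conditions for some constants $c,r>0$.*

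**(C1)** *For all data $(g,y)\in Z\times X$ there is a pair $(\xi,v)\in Z\times L_2$ with*

$$
\xi=V(g+Bv),\qquad \xi(\tau)=y,\qquad \|\xi\|_\infty+\|v\|_{L_2}\le c\left(\|g\|_\infty+\|y\|_X\right).
$$

**(C2)** *$\|f(a)-f(b)\|_X\le\frac1{2c}\|a-b\|_X$ whenever $\|a\|_X,\|b\|_X\le r$.*

*Then for every $y\in X$ with $\|y\|_X\le r/(2c)$ there is a solution $(x,u)\in Z\times L_2$ of (4) with*

$$
x(\tau)=y,\qquad \|x\|_\infty+\|u\|_{L_2}\le 2c\|y\|_X. \tag{5}
$$

*Proof.* Start from $(x_0,u_0)=(0,0)$ and put

$$
(x_{n+1},u_{n+1})=(x_n,u_n)+(\xi_n,v_n),
$$

where $(\xi_n,v_n)$ is any pair provided by (C1) for the data

$$
(0,y)\quad\text{if } n=0,\qquad\qquad \big(f(x_n)-f(x_{n-1}),\,0\big)\quad\text{if } n\ge1.
$$

The source terms telescope and $f(x_0)=0$. Hence, for all $n\ge0$,

$$
x_{n+1}=V(f(x_n)+Bu_{n+1}),\qquad x_{n+1}(\tau)=y. \tag{6}
$$

We claim that

$$
\|\xi_n\|_\infty+\|v_n\|_{L_2}\le 2^{-n}c\|y\|_X. \tag{7}
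$$

For $n=0$ this is (C1). Let $n\ge1$, and let (7) hold for all smaller indices. Then $x_n$ and $x_{n-1}$ have norm at most $2c\|y\|_X\le r$, so (C1) and (C2) give

$$
\|\xi_n\|_\infty+\|v_n\|_{L_2}\le c\,\|f(x_n)-f(x_{n-1})\|_\infty\le\tfrac12\|\xi_{n-1}\|_\infty ,
$$

which proves (7).

By (7), the pairs $(x_n,u_n)$ converge in $Z\times L_2$ to a pair $(x,u)$ that satisfies the bound in (5). By (C2), $f(x_n)\to f(x)$ in $Z$. Because of (3) we can pass to the limit in (6), and obtain (4) and $x(\tau)=y$. $\square$

## 4. Controllability with a Source Term

It remains to verify the two conditions. For (C1), we observe that a source term only shifts the state that the input has to produce.

**Lemma 4.** *If the system (2) is exactly controllable on $[0,\tau]$, then (C1) holds with a constant $c>m$.*

*Proof.* Let $k$ be the constant of Theorem 1 for the operator $L$. Given $(g,y)$, Theorem 1 and (3) provide $v\in L_2$ with

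$$
Lv=y-(Vg)(\tau),\qquad \|v\|_{L_2}\le k\left(\|y\|_X+m\|g\|_\infty\right).
$$

Then $\xi=V(g+Bv)$ satisfies $\xi(\tau)=y$, and (3) gives

$$
\|\xi\|_\infty+\|v\|_{L_2}\le m\|g\|_\infty+(1+m)\|v\|_{L_2}.
$$

Thus we can take $c=m+k(1+m)^2$. $\square$

Theorem 3 and Lemma 4 now give the main result.

**Theorem 5.** *Let $X$ and $U$ be Banach spaces, let $A$ generate a strongly continuous semigroup on $X$, and let $B:U\to X$ be linear and bounded. Let $f:X\to X$ be continuously Fréchet differentiable with $f(0)=0$ and $Df(0)=0$. Suppose that the linearized system (2) is exactly controllable on $[0,\tau]$.*

*Then there are $c,\delta>0$ such that, for every $y\in X$ with $\|y\|_X<\delta$, some input $u\in L_2$ and a corresponding mild solution $x$ of (1) satisfy (5). In particular, under the standing assumption (S), the system (1) is locally exactly controllable on $[0,\tau]$.*

*Proof.* Take $c$ from Lemma 4. Since $Df$ is continuous and $Df(0)=0$, there is an $r>0$ such that $\|Df(a)\|\le1/(2c)$ for $\|a\|_X\le r$. Lemma 2 gives (C2), and Theorem 3 gives the first assertion with $\delta=r/(2c)$.

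Under (S), we choose $r$ so small that $\mathcal U$ also contains all inputs of norm at most $r$. Then $u\in\mathcal U$ by (5), and $S_\tau(u)=y$ by uniqueness. $\square$

The main theorem of Kolar and Schöberl (2020) is a special case of Theorem 5. They assume in addition that $X$ is a Hilbert space, that the first-order Taylor remainder of $f$ is of order $1+\gamma$ with $\gamma>0$ on bounded sets (their condition (B1)), and that $Df$ is locally Lipschitz continuous (their condition (B2)).

**Remark 6.** Local surjectivity is sometimes phrased as the statement that $S_\tau$ maps an open neighborhood of zero *onto* an open neighborhood of zero. Under (S), this form follows as well. Keep the constants $c>m$ and $r$ of the last proof, and let

$$
\mathcal U_0=\{u\in\mathcal U:\|u\|_{L_2}<r/(2c)\}.
$$

The solution for $u\in\mathcal U_0$ satisfies $\|x\|_\infty<r$. Otherwise there would be a first time $t$ with $\|x(t)\|_X=r$, and (C2) together with (3), applied on $[0,t]$, would give $r\le r/2+c\|u\|_{L_2}<r$. For two inputs in $\mathcal U_0$, (3) and (C2) therefore yield

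$$
\|x-\tilde x\|_\infty\le\tfrac12\|x-\tilde x\|_\infty+c\|u-\tilde u\|_{L_2},
$$

so $S_\tau$ is continuous on $\mathcal U_0$. By (5), $S_\tau(\mathcal U_0)$ contains an open ball $W$ about zero. Hence $S_\tau$ maps the open neighborhood $\mathcal U_0\cap S_\tau^{-1}(W)$ of zero onto $W$.

**Remark 7.** Both classical methods of Section 1 use (C1) and (C2) in some form. They then verify the hypotheses of a general nonlinear theorem, whose standard proof is itself an iteration like the one above. Here the iteration is the only remaining step. If the general theorems are quoted without proof, the classical arguments take about as many lines as ours, so the saving lies in what has to be constructed and proved in total.

The contraction method also needs more than (C1), namely a bounded linear right inverse of $L$. If $U$ is a Hilbert space, the inputs of minimal norm define one, and with this choice our $x_n$ are the Picard iterates of the classical contraction. Kolar and Schöberl, however, use no inner product on $U$, and for a Banach space $U$ such a right inverse may not exist.

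For example, let $X=\ell_2$, $U=\ell_1$, $A=0$, and let $B$ be surjective. This is possible because every separable Banach space is a quotient of $\ell_1$. Then $Lv=B\int_0^\tau v(s)\,ds$ is surjective. A bounded linear right inverse $R$ of $L$ would give a bounded operator

$$
J:\ell_2\to\ell_1,\qquad Jy=\int_0^\tau(Ry)(s)\,ds,
$$

with $BJ=I$. The unit vectors $e_n$ tend weakly to zero in $\ell_2$, and weakly convergent sequences in $\ell_1$ converge in norm by Schur's theorem. Thus $e_n=BJe_n$ would tend to zero in norm, which is false. For both facts about $\ell_1$, see Albiac and Kalton (2006, Section 2.3).

## 5. Conclusion

For semilinear systems on Banach spaces with a bounded input operator and a continuously differentiable nonlinear term satisfying $f(0)=0$ and $Df(0)=0$, exact controllability of the linearization implies that all sufficiently small states are reachable from the origin in the same time. The input is the sum of a series of linear controls, and its norm is at most a constant multiple of the norm of the target. Kolar and Schöberl (2020) asked whether their conditions on the nonlinear term can be relaxed, and Theorem 5 shows that (B1) and (B2) can both be dropped. Their question about approximate controllability is not addressed here, since (C1) fails when $L$ is not surjective.
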